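# How much does a topological penalty denoise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression from $n$ noisy observations on the first $p$ Laplace-Beltrami eigenfunctions of a closed manifold of dimension $d\ge2$. The known bound on the squared error of least squares penalized by total persistence has order $\sigma^2p/n$, which is also the error without a penalty. We ask what the topology contributes. In the minimax sense it contributes nothing: if $p\to\infty$ and $p\ln p=o(n)$, the risk is $(1+o(1))\sigma^2p/n$ even when the persistence diagram of the regression function is known exactly. At a fixed Morse function there is a phase transition at $p=n^{d/(d+2)}$. Polynomially below this threshold, no penalty weight improves on least squares to first order. Above it, an explicit weight removes a fraction of the squared error that is bounded away from $0$ and $1$ and does not depend on the regression function.

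## 1. Introduction

Penalties built from persistent homology are used to discourage spurious oscillations in fitted models. We refer to Chen et al. (2019) and Brüel-Gabrielsson et al. (2019) for early examples, and to Carrière et al. (2026) for a survey. For regression on a manifold, Hacquard et al. (2022) showed that bounded total persistence is not enough for learning: in dimension $d\ge2$, the corresponding class has infinite fat-shattering dimension. They therefore restricted the fit to the first $p$ Laplace eigenfunctions, penalized its total persistence, and bounded the squared error by a multiple of $p/n$.

Ordinary least squares on the same eigenfunctions satisfies the same bound. It is thus natural to ask whether topology reduces the error at all once the basis has been truncated. There is reason to expect that it does. The shattering construction needs arbitrarily fine scales, which truncation forbids. Moreover, a typical unit vector in the span has persistence of order $p$, so bounded persistence looks like a severe constraint.

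Earlier work concerns different questions. Bubenik et al. (2009) and Henneuse (2024) estimate the diagram from noisy observations, whereas we use the diagram to estimate the function. Leygonie and Beers (2021) describe the topology of the set of Morse functions with a given diagram, without a frequency constraint. Buhovsky et al. (2022) determine how many long bars a sum of eigenfunctions can have. Okuno and Imaizumi (2021) show that another qualitative constraint, invertibility of planar maps, does not improve minimax rates.

We prove that knowing the regression function up to a diffeomorphism improves neither the minimax rate nor its leading constant. We then identify the threshold for $p$ beyond which the penalty helps at a fixed function, and give a variational formula for the gain. To our knowledge, these are the first lower bounds on the $L^2$ error of this estimator, and the first proof that it can outperform least squares. The lower bounds use corrugations, a device familiar from convex integration (Gromov, 1986). That high frequency need not force many critical points was already seen by Jakobson and Nadirashvili (1999) for eigenfunctions of a special metric. The new point is that, on every manifold, a single corrugation hides bounded perturbations in almost all of the $p$ available directions.

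Section 2 presents the model and the tools from persistence. Section 3 introduces the estimators and proves the corrugation theorem. Section 4 states the statistical results and their limits, and Section 5 contains their proofs.

## 2. Motivation

### 2.1 Regression on a truncated eigenbasis

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. We normalize its volume measure to have mass one, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Let $(\Phi_j)_{j\ge1}$ be an orthonormal eigenbasis of the Laplace-Beltrami operator $\Delta$, with nondecreasing eigenvalues $\lambda_j$. Let $E_p$ be the span of $\Phi_1,\dots,\Phi_p$, and $\Pi_p$ the orthogonal projection onto it. We observe
$$Y_i=f^\star(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $f^\star\in E_p$, the $X_i$ are uniform on $\mathcal M$, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$, and all these variables are independent. The level $\sigma>0$ is fixed, and $p$ depends on $n$. We set
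$$k=p^{1/d},\qquad r_n=\sigma\sqrt{p/n}.$$
Weyl's law, its local version and elliptic regularity give, for $p\ge2$ and $g\in E_p$,
$$\lambda_p\asymp k^2,\qquad \sum_{j\le p}\Phi_j^2\le Cp,\qquad \|g\|_{H^q}\le C_qk^q\|g\|.\tag{1}$$
Positive constants $c,C$ may change from line to line. They never depend on $n$ or $p$.

### 2.2 Total persistence

Let $\beta$ denote the total Betti number over a fixed field. For a smooth function $f$ on $\mathcal M$ or on a cube, the total persistence is
$$\chi(f)=\int_{\min f}^{\max f}\beta(\{f\le t\})\,dt.\tag{2}$$
This is the sum of the lengths of all bars of the sub-level filtration, with infinite bars cut at $\max f$. It is positively homogeneous, and is unchanged by adding a constant or composing with a diffeomorphism. It is at least $\operatorname{osc}f=\max f-\min f$.

We need two known tools. The first combines Buhovsky et al. (2022) with an argument of Cohen-Steiner et al. (2010). Its second assertion is in Polterovich et al. (2019, Chapter 6).

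**Lemma 1.** *For smooth $f,g$ on $\mathcal M$, or on $[0,1]^j$ with $j\le d$,*
$$|\chi(f)-\chi(g)|\le C\big(\|f\|_{C^{2d}}+\|g\|_{C^{2d}}\big)^{1/2}\|f-g\|_\infty^{1/2}.$$
*If $f$ is a Morse function on $\mathcal M$, then also $\chi(f)-\chi(g)\le C(f)\|f-g\|_\infty$.*

*Proof.* Let $N_t(f)$ count the finite bars longer than $t$. On a closed $j$-manifold, Theorem 1.12 of Buhovsky et al. (2022), applied to $f+\|f\|_\infty$ with $2j$ derivatives, gives
$$N_t(f)\le C\big(1+(\|f\|_{C^{2j}}/t)^{1/2}\big).$$
This also holds on the cube. Indeed, the map $\varphi(\theta)=((1+\cos\theta_i)/2)_i$ from the torus to the cube has a continuous section, so the persistence module of $f$ is a direct summand of that of $f\circ\varphi$.

Put $\delta=\|f-g\|_\infty$. Stability of diagrams (Cohen-Steiner et al., 2007) gives $N_{t+2\delta}(f)\le N_t(g)$, and each cut infinite bar changes in length by at most $2\delta$. Hence $\chi(f)-\chi(g)\le\int_0^{2\delta}N_t(f)\,dt+C\delta$. Both assertions follow. ∎

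The second tool is the path method of Moser (1965). For case (a), see also Leygonie and Beers (2021, Corollary 2.6).

**Lemma 2.** *Let $f,u$ be smooth on $\mathcal M$, and let $f_t=f+tu$ for $0\le t\le1$. Suppose that either (a) every $f_t$ is Morse and $u$ vanishes at its critical points, or (b) $u$ vanishes near the critical points of every $f_t$. Then $f+u=f\circ\phi$ for a diffeomorphism $\phi$.*

*Proof.* It suffices to find a smooth field $V_t$ with $df_t(V_t)=-u$, since $f_t$ is constant along its flow. By a partition of unity, it suffices to do so locally in $(t,x)$. Near a regular point, take $-u\nabla f_t/|\nabla f_t|^2$. Near a critical point, take $0$ in case (b). In case (a), $t$ and the partial derivatives of $f_t$ form local coordinates, and $u$ vanishes where these derivatives vanish, so Hadamard's lemma applies. ∎

## 3. Methodology

### 3.1 Penalized and unpenalized estimators

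For $\mu\ge0$, let
$$\hat f_\mu\in\operatorname*{argmin}_{f\in E_p}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\mu\chi(f).$$
This is the estimator with penalty $\Omega_2$ of Hacquard et al. (2022), with the loss divided by $n$ as in their proofs. Our statements hold for all global minimizers.

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm, and $\hat\Sigma$ the empirical Gram matrix of $\Phi_1,\dots,\Phi_p$. By (1) and the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1),
$$\mathbb P(\|\hat\Sigma-I\|_{\rm op}>\delta)\le2p\,e^{-c\delta^2n/p},\qquad 0<\delta<1.\tag{3}$$
Let $Z$ be the error of ordinary least squares. Given a design with $\hat\Sigma$ invertible, $Z$ is an isotropic Gaussian vector in $(E_p,\langle\cdot,\cdot\rangle_n)$, with variance $\sigma^2/n$ in each direction. The empirical loss of $f^\star+h$ equals $\|Z-h\|_n^2$ plus a term independent of $h\in E_p$.

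If $p\to\infty$ and $p\ln p=o(n)$, it follows that, uniformly in $u,v\in E_p$,
$$\langle u,v\rangle_n=\langle u,v\rangle+o_{\mathbb P}(1)\|u\|\|v\|,\qquad \|Z/r_n-G\|=o_{\mathbb P}(1).\tag{4}$$
Here $G=p^{-1/2}\sum_{j\le p}z_j\Phi_j$, with independent standard Gaussian $z_j$. In particular, $\|Z\|^2/r_n^2\to1$ in probability. This is the benchmark for all that follows.

### 3.2 Contrasting dimension one and higher dimensions

On a circle, $\chi$ is half the total variation. A bound on it therefore gives the rate $n^{-2/3}$ however large $p$ is (Mammen and van de Geer, 1997). Total variation continues to give polynomial rates on higher-dimensional grids (Hütter and Rigollet, 2016).

Persistence behaves differently once there is a second coordinate. For $s,K>0$, consider
$$f(x)=x_2+s\big(4\cos(Kx_1)+\sin^2(Kx_1)\,v(x)\big),\qquad |v|\le1,\quad|\partial_1v|\le K.$$
The derivative $\partial_1f$ vanishes only on the ridges $\{\sin(Kx_1)=0\}$, and on these $\partial_2f=1$. Thus $f$ has no critical point, whatever $v$ is. To reach the exact minimax constant, we must do this inside $E_p$ while giving up only a small fraction of its dimensions. We achieve this by spacing the ridges many wavelengths apart.

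### 3.3 Complexity of band-limited functions with a prescribed diagram

Fix a Morse function $f_0$ that is a finite linear combination of eigenfunctions. Let $\mathcal O_p(f_0)$ be the set of functions in $E_p$ of the form $f_0\circ\phi$, with $\phi$ a diffeomorphism. They all have the persistence diagram of $f_0$ in every degree, as well as its Reeb graph and its number of critical points.

**Theorem 3.** *For every $\eta>0$ there are $L,s_0>0$ with the following property. For all large $p$, there are a subspace $F\subset E_p$ with $\dim F\ge(1-\eta)p$ and a function $w\in E_p$ with $\|w\|_\infty\le L$ such that*
$$f_0+sw+g\in\mathcal O_p(f_0)\qquad\text{whenever } g\in F\text{ and }\|g\|_\infty\le s\le s_0.$$

The radius $s_0$ does not depend on $p$, so these perturbations can be much steeper than $f_0$.

The proof uses a standard frequency localization. Fix a finite atlas whose charts extend to neighborhoods of the closures of their domains.

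**Lemma 4.** *There is $A\ge1$, depending only on $\mathcal M$ and the atlas, such that the following hold for large $p$, for $g\in E_p$, for every $N$, and for every smooth $\psi$ compactly supported in a chart.*

1. *If $|\xi|\le k/A$, then $\|(I-\Pi_p)(\psi\cos(\xi\cdot x))\|_{C^2}\le C_{\psi,N}k^{-N}$.*
2. *If $|\xi|\ge Ak$, then $|\int\psi g\,e^{i\xi\cdot x}dx|\le C_{\psi,N}|\xi|^{-N}\|g\|$.*
3. *$\|g\|_{C^q}\le Ck^q\|g\|_\infty$ for $q=1,2$.*

*Proof.* Suppose that $R=|\xi|+\sqrt{\lambda_j}\ge1$, and that one of $|\xi|$ and $\sqrt{\lambda_j}$ exceeds a large fixed multiple of the other. Let $|\xi|_x$ be the Riemannian norm of $\xi$ at $x$. Then $b(x)=|\xi|_x^2-\lambda_j$ satisfies $|b|\ge cR^2$, and its derivatives are $O(R^2)$. For a compactly supported amplitude $a$,
$$(\Delta-\lambda_j)(ae^{i\xi\cdot x})=(ba+\mathcal Da)e^{i\xi\cdot x},$$
where $\mathcal D$ is a differential operator whose coefficients and their derivatives are $O(R)$. The left side is orthogonal to $\Phi_j$, so
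$$\langle ae^{i\xi\cdot x},\Phi_j\rangle=-\langle\mathcal D(a/b)e^{i\xi\cdot x},\Phi_j\rangle.$$
Each iteration gains a factor $R^{-1}$, and this coefficient is therefore $O(R^{-N})$ for every $N$. Since $\|\Phi_j\|_{C^2}$ grows polynomially, summing over $j>p$ proves the first claim. Summing over $j\le p$ proves the second.

For the third, take a partition of unity subordinate to coordinate cubes. By the second claim, each piece of $g$ is a trigonometric polynomial of degree $O(k)$ plus a remainder that is $O(\|g\|)$ in $C^2$. Now apply Bernstein's inequality. ∎

*Proof of Theorem 3.* Let $0<\kappa<1/A$ be a small constant, fixed below, and put $K=\kappa k$.

*Choice of cubes.* The regular points of $f_0$ form an open set of full measure. We can therefore choose finitely many disjoint closed coordinate cubes $Q_l$, of total volume greater than $1-\kappa$, on each of which some partial derivative of $f_0$ does not vanish. After permuting coordinates, $|\partial_2f_0|\ge c_0>0$ and $|\partial_1f_0|\le C_0$ on every $Q_l$.

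Choose smaller concentric open cubes $Q_l'$, still of total volume greater than $1-\kappa$. Let $0\le\psi_l\le1$ be a cutoff supported inside $Q_l$ and equal to $1$ near $\overline{Q_l'}$. The compact set $B=\mathcal M\setminus\bigcup_lQ_l'$ has volume less than $\kappa$.

*The subspace.* We define $F$ by three groups of linear conditions on $g\in E_p$. In counting them, $C$ does not depend on $\kappa$.

First, cover $B$ by finitely many open coordinate cubes of total Euclidean volume at most $C\kappa$, whose doubles lie in their charts. For each cube, take a cutoff $\psi$ equal to $1$ on it and supported inside its double. Require the Fourier coefficients of $\psi g$ on the double to vanish at all frequencies $|\xi|<Ak$. This imposes at most $C\kappa p+o(p)$ conditions.

Second, call a section of $Q_l$ by a hyperplane $x_1\in(\pi/K)\mathbb Z$ a ridge. On each ridge, require the Fourier coefficients of $\psi_lg$ and of $\partial_1(\psi_lg)$, in the variables $x_2,\dots,x_d$, to vanish at all frequencies $|\xi'|<Ak$. A cube of side $\ell$ contributes at most $2(1+K\ell)(1+Ak\ell)^{d-1}$ conditions. The total is again at most $C\kappa p+o(p)$.

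Third, require $g$ and $dg$ to vanish at the critical points of $f_0$.

Fix $\kappa$ so that $\dim F\ge(1-\eta)p$ for large $p$. In the first two groups, the surviving Fourier terms all come from frequencies $|\xi|\ge Ak$. Lemma 4 therefore gives, uniformly over $g\in F$ with $\|g\|_\infty\le1$,
$$\|g\|_{C^2(B)}=o(1),\qquad \nabla(\psi_lg)=o(1)\ \text{ on the ridges of }Q_l.\tag{5}$$

*The corrugation.* Let $W=\sum_l\psi_l\cos(Kx_1)$, each term being written in its own chart. By Lemma 4, $\|\Pi_pW-W\|_{C^2}=o(1)$.

Finite sums of eigenfunctions are dense in $C^1$, so some fixed $E_{p_1}$ realizes all values and differentials at the critical points of $f_0$. Since $W$ vanishes near these points, a correction from $E_{p_1}$ gives $W_p\in E_p$ such that $\|W_p-W\|_{C^2}=o(1)$ and both $W_p$ and $dW_p$ vanish at them. Set $w=L_0W_p$ and $L=2L_0$, with $L_0$ chosen below.

*Critical points.* Let $f=f_0+s(w+g)$, where $g\in F$, $\|g\|_\infty\le1$ and $0\le s\le s_0\le1$. We consider three regions.

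For $x\in Q_l'$, let $t\le\pi/(2K)$ be the coordinate distance to the nearest ridge, and put $y=sk^2t$. For large $p$, the nearest ridge point lies in the interior of $\{\psi_l=1\}$. By (5) and the third part of Lemma 4, the first partial derivatives of $sg$ at $x$ are bounded by $C_1y+o(1)$. Since $|\sin(Kx_1)|\ge2Kt/\pi$,
$$|\partial_2f|\ge c_0-C_1y-o(1),\qquad |\partial_1f|\ge\Big(\tfrac2\pi L_0\kappa^2-C_1\Big)y-C_0-o(1).$$
The first bound is positive if $y\le c_0/(2C_1)$. Choose $L_0$ so large that the second is positive otherwise.

On $Q_l\setminus Q_l'\subset B$, we have $|\partial_2f|\ge c_0-sL_0\|\partial_2\psi_l\|_\infty-o(1)$. This is positive if $s_0$ is small.

Outside the cubes $Q_l$, the function $w+g$ is $o(1)$ in $C^2$, and it vanishes with its differential at the critical points of $f_0$. Its gradient is thus $o(1)$ times the distance to these points. Since $f_0$ is Morse, $|\nabla f_0|$ is at least a constant times that distance.

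Hence, for every $s\in[0,s_0]$, the function $f$ has exactly the critical points of $f_0$. They remain nondegenerate, and $w+g$ vanishes at them. Lemma 2(a) concludes the proof. ∎

## 4. Theoretical guarantees

We keep the fixed Morse function $f_0$ of Section 3.3. The results of Section 4.2 use the following assumption.

**Assumption 1.** *The regression function is $f^\star=f_0$, and $p\to\infty$ with $p\ln p=o(n)$.*

### 4.1 Minimax risk when the diagram is known

In the next theorem, the estimators may depend on $f_0$.

**Theorem 5.** *For every $\gamma\in(0,1)$ there is $T>0$ such that, if $p\to\infty$ and $Tr_n\le1$,*
$$\inf_{\hat f}\ \sup_{\substack{f^\star\in\mathcal O_p(f_0)\\ \|f^\star-f_0\|_\infty\le Tr_n}}\mathbb P\Big(\|\hat f-f^\star\|^2\ge(1-\gamma)\frac{\sigma^2p}{n}\Big)\longrightarrow1.$$
*If $p\to\infty$ and $p\ln p=o(n)$, then*
$$\inf_{\hat f}\ \sup_{f^\star\in\mathcal O_p(f_0)}\mathbb E\|\hat f-f^\star\|^2=(1+o(1))\frac{\sigma^2p}{n}.$$
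*If $\liminf p/n>0$, this minimax risk stays bounded away from zero.*

The proof is given in Section 5.1. The lower bound covers every penalty and every data-driven choice of weight. It is also local: the difficult functions lie within a constant multiple of the noise level $r_n$ from $f_0$, in the uniform norm.

### 4.2 Theoretical guarantees at a fixed regression function

The difficult functions in Theorem 5 change with $n$, which leaves room for a gain at $f_0$ itself. We first bound that gain.

**Theorem 6.** *Under Assumption 1, there is $c_*>0$ with the following property. For every $D>0$ there is $c>0$ such that, with probability tending to one, $\|\hat f-f_0\|^2\ge c\,\sigma^2p/n$ simultaneously for:*

1. *all $\hat f=\hat f_\mu$ with $0\le\mu\le\max(Dn^{-1/2},c_*r_n^2)$;*
2. *all penalized least squares estimators on $E_p$ whose penalty is a $[0,\infty]$-valued function of the persistence diagram that vanishes at $f_0$.*

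The first case shows that the rate $p/n$ of Hacquard et al. (2022, Section 4.2) is sharp for their choice $\mu=O(n^{-1/2})$, at every such $f_0$. The second includes the constraint $\chi(f)\le V$ with $V\ge\chi(f_0)$, and penalties that exempt as many bars as $f_0$ has.

The next two theorems locate the threshold for a gain.

**Theorem 7.** *Under Assumption 1, suppose that $p\le n^\alpha$ for some $\alpha<d/(d+2)$. Then*
$$\inf_{\mu\ge0}\|\hat f_\mu-f_0\|^2=(1+o_{\mathbb P}(1))\frac{\sigma^2p}{n}.$$

To state the result above the threshold, define
$$\Gamma_p(\tau)=\mathbb E\min_{u\in E_p}\Big\{\|G-u\|^2+\frac\tau p\chi(u)\Big\},$$
with $G$ as in (4). This quantity involves neither $f_0$, $n$ nor $\sigma$.

**Theorem 8.** *Under Assumption 1, suppose that $p/n^{d/(d+2)}\to\infty$. Fix $\tau>0$ and take $\mu=\tau\sigma/\sqrt{np}$. Then*
$$\|\hat f_\mu-f_0\|^2=\big(1-\Gamma_p(\tau)+o_{\mathbb P}(1)\big)\frac{\sigma^2p}{n}.$$
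*Moreover, for a constant $c>0$ independent of $\tau$,*
$$c\min(1,\tau)\le\liminf\Gamma_p(\tau)\le\limsup\Gamma_p(\tau)\le1-c.$$

The proofs are given in Sections 5.2 to 5.4. The threshold has a simple meaning. The least squares error has amplitude $r_n$ and slope of order $kr_n$, and $kr_n\asymp1$ exactly when $p\asymp n^{d/(d+2)}$. Below this point, the noise is too flat to create critical points on most of the manifold, so the penalty does not see it. Above it, the noise creates persistence of order $pr_n$. The weight in Theorem 8 is smaller than $n^{-1/2}$ by a factor of order $\sqrt p$.

### 4.3 Theoretical prospects

Two ranges remain open at a fixed regression function. We do not determine the leading constant when $p$ lies between the ranges of Theorems 7 and 8. Outside the range of Theorem 7, we also have no pointwise lower bound for weights between those of Theorem 6 and $Cr_n$. Still larger weights give an error of at least $r_n$, by (7) below. Theorem 5 applies in all these cases.

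It would be interesting to know whether $\Gamma_p(\tau)$ converges to a limit depending only on $d$ and $\tau$. Finally, our pointwise results concern exact eigenfunctions and global minimizers. They do not address graph Laplacian eigenvectors or the local minima reached by gradient descent.

## 5. Proofs for Section 4

### 5.1 Proof of Theorem 5

We first show that a bound on the uniform norm costs little Gaussian measure. This use of Šidák's inequality goes back to Gluskin (1989). Write $G_F$ for the orthogonal projection of $G$ onto a subspace $F$.

**Lemma 9.** *For every $\eta>0$ there is $\Lambda$ such that $\mathbb P(\|G_F\|_\infty\le\Lambda)\ge e^{-\eta p}$ for all large $p$ and all subspaces $F\subset E_p$.*

*Proof.* By the third part of Lemma 4, a $(c/k)$-net $\{y_j\}$ of at most $Cp$ points satisfies $\|g\|_\infty\le2\max_j|g(y_j)|$ on $E_p$. By (1), each $G_F(y_j)$ has bounded variance. The inequality of Šidák (1967) gives, for large $\Lambda$,
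$$\mathbb P(\|G_F\|_\infty\le\Lambda)\ge\prod_j\mathbb P(|G_F(y_j)|\le\Lambda/2)\ge(1-2e^{-c\Lambda^2})^{Cp}\ge e^{-\eta p}.\qquad∎$$

We now use a conditioned Gaussian prior, in the manner of Pinsker (1980). Put $\delta=\gamma/4$ and $\eta=\delta^2/16$. Take $F,w,L,s_0$ from Theorem 3 and $\Lambda$ from Lemma 9, and let $m=\dim F\ge p/2$.

Let $\pi_0$ be the law of $g=\delta^{-1/2}r_nG_F$. Let $\pi_1$ be this law conditioned on $\|g\|_\infty\le s$, where $s=\delta^{-1/2}\Lambda r_n$. Then $\pi_1\le e^{\eta p}\pi_0$. Set $f^\star=f_0+sw+g$. If $T$ is large and $Tr_n\le1$, then $s\le s_0$, and under $\pi_1$ the function $f^\star$ belongs to the set in the first assertion.

Let $\hat\Sigma_F$ be the empirical Gram matrix of an orthonormal basis of $F$. By (1), $\operatorname{tr}\hat\Sigma_F/m$ is an average of $n$ independent, uniformly bounded variables with mean one. The design event $\mathcal E=\{\operatorname{tr}\hat\Sigma_F\le(1+\delta)m\}$ thus has probability tending to one.

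Under $\pi_0$, the posterior law of $g$ is Gaussian with precision matrix $P=(n/\sigma^2)(\delta I+\hat\Sigma_F)$. On $\mathcal E$, the mean eigenvalue of $P$ is at most $x=(1+2\delta)n/\sigma^2$. For any estimator and any $\lambda>0$, we then have
$$\mathbb E_{\pi_0}\big[e^{-\lambda\|\hat f-f^\star\|^2/2}\mid\text{data}\big]\le\det(I+\lambda P^{-1})^{-1/2}\le(1+\lambda/x)^{-m/2}.$$
The first inequality holds because the left side is largest at the posterior mean. The second holds because $y\mapsto\ln(1+\lambda/y)$ is convex and decreasing.

Choose $1+\lambda/x=(1-\delta)^{-1}$. On $\mathcal E$, Markov's inequality gives
$$\mathbb P_{\pi_0}\big(\|\hat f-f^\star\|^2\le(1-\delta)m/x\mid\text{data}\big)\le\big((1-\delta)e^\delta\big)^{m/2}\le e^{-m\delta^2/4}\le e^{-2\eta p}.$$
Since $(1-\delta)m/x\ge(1-4\delta)r_n^2$, every estimator satisfies
$$\mathbb P_{\pi_1}\big(\|\hat f-f^\star\|^2<(1-\gamma)r_n^2\big)\le\mathbb P(\mathcal E^c)+e^{-\eta p}.$$
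This proves the first assertion and the lower bound in the second.

For the upper bound, fix $\delta\in(0,1)$. Use least squares when $\|\hat\Sigma-I\|_{\rm op}\le\delta$, and return $f_0$ otherwise. By (3), the risk on $\mathcal O_p(f_0)$ is at most
$$\frac{r_n^2}{1-\delta}+2p\,e^{-c\delta^2n/p}(\operatorname{osc}f_0)^2.$$
The condition $p\ln p=o(n)$ implies $n/(p\ln n)\to\infty$, so the last term is $o(r_n^2)$. Now let $\delta\to0$.

For the last assertion, apply the first to $\mathcal O_{p'}(f_0)\subset\mathcal O_p(f_0)$, with $p'=\lfloor cn\rfloor$ and $c$ small. ∎

### 5.2 Proof of Theorem 6

We construct a competitor that has the diagram of $f_0$ and fits a fixed fraction of the noise. Apply Theorem 3 and Lemma 9 with $\eta=1/100$, and let $\mathcal K=\{g\in F:\|g\|_\infty\le\Lambda\}$.

The $L^2$ distance from $G_F$ to $\mathcal K$ is a $p^{-1/2}$-Lipschitz function of $(z_j)$. It vanishes with probability at least $e^{-\eta p}$. By Gaussian concentration, its mean is at most $\sqrt{2\eta}$, and it is at most $0.15$ with probability tending to one. Also $\|G_F\|^2=\dim F/p+o_{\mathbb P}(1)$. With probability tending to one, some $g\in\mathcal K$ therefore satisfies $\langle G,g\rangle\ge0.8$.

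Put $u=\Lambda w+g$ and $L'=\Lambda(L+1)$, so that $\|u\|\le L'$. The variable $\langle G,w\rangle$ has variance at most $L^2/p$. By (4), with probability tending to one,
$$\langle Z,u\rangle_n\ge r_n/2,\qquad\|u\|_n^2\le2L'^2.$$
Let $h_1=r_nu/(4L'^2)$. For large $n$, Theorem 3 gives $f_0+h_1\in\mathcal O_p(f_0)$, and
$$2\langle Z,h_1\rangle_n-\|h_1\|_n^2\ge c_1r_n^2,\qquad c_1=1/(8L'^2).$$

Let $\hat f=f_0+h$ minimize the criterion with a penalty $\operatorname{pen}$ that depends only on the diagram. Comparing it with $f_0+h_1$ gives, on an event of probability tending to one that does not depend on the penalty,
$$c_1r_n^2\le3r_n\|h\|+\operatorname{pen}(f_0)-\operatorname{pen}(\hat f).$$
In the second case of the theorem, the difference of penalties is nonpositive. If $\mu\le c_*r_n^2$ with $c_*=c_1/(2\chi(f_0))$, it is at most $c_1r_n^2/2$. If $\mu\le Dn^{-1/2}$, Lemma 1 and (1) bound it by $C\mu\sqrt p\,\|h\|\le CDr_n\|h\|$. In each case, $\|h\|\ge cr_n$. ∎

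### 5.3 Proof of Theorem 7

We begin with a decomposition of $\mathcal M$ that is also used in Section 5.4. Take a smooth triangulation and split each simplex into $d+1$ cubes, according to which barycentric coordinate is largest. Parametrize each cube by the ratios of the other coordinates to the largest one. Dividing every cube regularly into $m^d$ parts gives a cubical complex $\mathcal C_m$, in which each cube meets a bounded number of others.

When $k\le m\le2k$, we call the $d$-dimensional cubes of $\mathcal C_m$ *cells*. For a cell $e$ and $h\in E_p$, put
$$a_e(h)=\max_{0\le q\le2d}k^{-q}\sup_e|\nabla^qh|.$$
Sobolev embedding on the rescaled cell gives $a_e(h)^2\le Cp\sum_{q\le3d}k^{-2q}\int_e|\nabla^qh|^2$. By (1),
$$\sum_ea_e(h)^2\le Cp\|h\|^2.\tag{6}$$

The choice $\mu=0$ gives the upper bound in Theorem 7. For the lower bound, it suffices to consider minimizers $\hat f_\mu=f_0+h$ with $\|h\|\le r_n$. We work on the event that $\|Z\|\le2r_n$ and $\|\hat\Sigma-I\|_{\rm op}\le1/2$.

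*The weight is small.* Optimality along the ray through $\hat f_\mu$ gives $\mu\chi(\hat f_\mu)=2\langle Z-h,\hat f_\mu\rangle_n$. The oscillation of a function is at least its $L^2$ distance to the constants, so $\chi(\hat f_\mu)\ge c$. Hence, for large $n$,
$$\mu\le Cr_n\le1.\tag{7}$$

*Critical points occupy few cells.* The hypothesis on $p$ gives $kr_n\le\sigma n^{-b}$ for some $b\in(0,1/2)$. Put $\gamma=n^{-b/2}$ and $\rho=n^{-b/(2d)}$, and take $m=\lceil k\rceil$. Call a cell bad if $\sup_e|\nabla h|>\gamma$. By (6), there are at most $Cpn^{-b}$ bad cells.

Let $B$ be the union of the bad cells and of $\{|\nabla f_0|\le3\gamma\}$. The latter set lies within distance $C\gamma$ of the critical points of $f_0$. Outside $B$, we have $|\nabla\hat f_\mu|>2\gamma$. Cover $B$ by $N$ open balls of radius $\rho/k$, where
$$N\le C\big(pn^{-b}\rho^{-d}+p\gamma^d\rho^{-d}+1\big)=o(p).$$
We choose this cover as a function of the set of bad cells alone.

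For a fixed integer $q$, chosen below, let $F$ consist of the functions in $E_p$ whose derivatives of order less than $q$ vanish at all the centers. Its codimension is $o(p)$. As there are $o(p)$ bad cells among $O(p)$ cells, $F$ belongs to a deterministic family of $e^{o(p)}$ subspaces.

*The penalty is nearly constant along $F$.* Let $g\in F$ with $\|g\|\le1$. By (1) and Sobolev embedding, $\|g\|_{C^q}\le C_qpk^q$. Taylor's formula then gives $|g|\le C_qp\rho^q$ on the doubled balls.

Let $\psi=1-\prod_j(1-\psi_j)$, where $\psi_j$ is a standard cutoff equal to $1$ on the $j$th ball and supported in its double. Then $\|\psi\|_{C^{2d}}\le C(Nk/\rho)^{2d}$. There is thus an exponent $a>0$, independent of $q$, such that $\hat f_\mu$, $g$ and $(1-\psi)g$ have $C^{2d}$ norm at most $n^a$ for large $n$.

Put $t=n^{-a-1}$. The perturbation $t(1-\psi)g$ vanishes near $B$, and its gradient is at most $\gamma$. Lemma 2(b) gives $\chi(\hat f_\mu+t(1-\psi)g)=\chi(\hat f_\mu)$. By Lemma 1,
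$$|\chi(\hat f_\mu+tg)-\chi(\hat f_\mu)|\le C_q(n^ap\rho^q)^{1/2}\le t^2,$$
provided $q$ is fixed large enough and $n$ is large.

*Conclusion.* Optimality and (7) now give $2t\langle Z-h,g\rangle_n\le t^2\|g\|_n^2+t^2$. Let $P_F$ be the projection onto $F$ for the empirical inner product. We have shown that
$$\|P_F(Z-h)\|_n=O(t)=o(r_n).$$
Given the design, for each of the $e^{o(p)}$ possible subspaces, $n\|Z-P_FZ\|_n^2/\sigma^2$ is chi-squared with $o(p)$ degrees of freedom. A union bound gives $\max_F\|Z-P_FZ\|_n=o_{\mathbb P}(r_n)$. Therefore, uniformly over the minimizers considered,
$$\|h\|_n\ge\|P_Fh\|_n\ge\|Z\|_n-o_{\mathbb P}(r_n).$$
The theorem follows from (4). ∎

### 5.4 Proof of Theorem 8

We show that, above the threshold, the penalty does not see $f_0$ to first order. This rests on approximate additivity of total persistence. Mayer-Vietoris arguments of this kind appear in Yogeshwaran et al. (2017) and Buhovsky et al. (2022). Here we need an error term involving only local oscillations. Write $\chi_S(f)=\chi(f|_S)$.

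**Lemma 10.** *Let $\mathcal X$ be $\mathcal M$ with a subdivision $\mathcal C_m$, or a regularly subdivided cube of dimension between $1$ and $d$. Let $Q$ range over the cubes of top dimension, and $S$ over those of lower dimension. For smooth $f$,*
$$\Big|\chi_{\mathcal X}(f)-\sum_Q\chi_Q(f)\Big|\le C\sum_S\chi_S(f)+C\sum_Q\operatorname{osc}_Qf,$$
*where $C$ does not depend on the mesh.*

*Proof.* By Sard's theorem, almost every $t\in[\min f,\max f)$ is a regular value of $f$ on every cube of every dimension. Fix such a $t$. For a subcomplex $\mathcal Y$, write $\mathcal Y_t=\mathcal Y\cap\{f\le t\}$. These sets are compact neighborhood retracts, so excision and Mayer-Vietoris apply.

Call a cube active if $\min f\le t<\max f$ on it. Let $N$ be the number of active top cubes, and $\mathcal A$ their union. By connectedness, $N\ge1$. Let $U$ be the union of the top cubes on which $f\le t$, and $V$ the union of the other top cubes. Then $\mathcal X_t=U\cup\mathcal A_t$, and
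$$U\cap V=U\cap\mathcal A_t=U\cap\mathcal A$$
is a complex with at most $3^dN$ cubes. Mayer-Vietoris for $\mathcal X=U\cup V$ gives $\beta(U)\le\beta(\mathcal X)+3^dN$. Applied to $\mathcal X_t$, it then gives
$$|\beta(\mathcal X_t)-\beta(\mathcal A_t)|\le CN.$$

Next, let $\mathcal Y$ be a subcomplex of dimension $j$, with $j$-cubes $P$ and $(j-1)$-skeleton $\mathcal Y'$. Excision gives $H_*(\mathcal Y_t,\mathcal Y'_t)=\bigoplus_PH_*(P_t,(\partial P)_t)$. The exact sequences of these pairs yield
$$\Big|\beta(\mathcal Y_t)-\sum_P\beta(P_t)\Big|\le\beta(\mathcal Y'_t)+\sum_P\beta((\partial P)_t).$$
By induction on $j$ and bounded incidence, the right side is at most $C\sum_{S\subset\mathcal Y'}\beta(S_t)$.

Take $\mathcal Y=\mathcal A$. An inactive cube has $\beta(S_t)\le1$, so
$$\Big|\beta(\mathcal X_t)-\sum_{Q\text{ active}}\beta(Q_t)\Big|\le C\sum_{S\text{ active}}\beta(S_t)+CN.$$
Integrating in $t$ and using (2) proves the lemma. ∎

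**Lemma 11.** *If $kr_n\to\infty$, then $|\chi(f_0+h)-\chi(h)|=o(pr_n)$, uniformly over $h\in E_p$ with $\|h\|\le3r_n$.*

*Proof.* Fix an integer $R$ and take $m=R\lceil k/R\rceil$. Call the top cubes $Q$ of $\mathcal C_{m/R}$ *blocks*. Each consists of $R^d$ cells. Put $a_Q=\max_{e\subset Q}a_e(h)$, and let $f$ be either $h$ or $f_0+h$.

Rescale a cell $e$ to the unit cube, and subtract a constant from $f_0$. Lemma 1 with $g=0$ gives $\chi_{e'}(f)\le C(a_e(h)+1/k)$ for every face $e'$ of $e$. By Lemma 10, the persistence on a proper face $S$ of a block is at most $C$ times the sum of the persistences on the cubes of $\mathcal C_m$ inside $S$. At most $Cp/R$ cells meet such faces, and there are at most $Cp/R^d$ blocks. By Cauchy-Schwarz and (6),
$$\sum_S\chi_S(f)\le Cp\big(R^{-1/2}\|h\|+1/k\big),\qquad\sum_Qa_Q\le CpR^{-d/2}\|h\|.$$
Also $\operatorname{osc}_Qf\le2a_Q+CR/k$. Lemma 10, applied to the blocks, now gives
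$$\Big|\chi(f)-\sum_Q\chi_Q(f)\Big|\le Cp\big(R^{-1/2}\|h\|+1/k\big).$$

On a rescaled block, $f_0$ differs from a constant by $O(R/k)$ in $C^{2d}$. Lemma 1 gives
$$|\chi_Q(f_0+h)-\chi_Q(h)|\le C_R(a_Q+1/k)^{1/2}k^{-1/2}.$$
The sum of these terms is at most $C_Rp(r_n+1/k)^{1/2}k^{-1/2}=o(pr_n)$. Hence
$$|\chi(f_0+h)-\chi(h)|\le\big(CR^{-1/2}+o(1)\big)pr_n,$$
and $R$ is arbitrary. ∎

The last lemma adapts the barrier method of Nazarov and Sodin (2009).

**Lemma 12.** *With probability tending to one, $\chi(u)\ge p\,(c-C\|u-G\|)$ for all $u\in E_p$.*

*Proof.* Take a maximal family of disjoint closed balls $B_i$ with centers $x_i$ and radius $D/k$, where $D$ is fixed below. Let $b_i$ be a standard bump supported inside $B_i$, with $b_i(x_i)=1$. By Cauchy-Schwarz and dyadic summation in (1),
$$\|b_i-\Pi_pb_i\|_\infty\le\|\Delta^db_i\|\,\Big\|\sum_{j>p}\lambda_j^{-2d}\Phi_j^2\Big\|_\infty^{1/2}\le CD^{-3d/2}.$$
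Fix $D$ so that this is at most $1/4$. The number of balls then has order $p$. The function $v_i=\Pi_pb_i$ satisfies $v_i(x_i)\ge3/4$, $|v_i|\le1/4$ on $\partial B_i$, and $\|v_i\|^2\le C/p$. By (6), $\sum_i\sup_{B_i}|u|\le Cp\|u\|$ on $E_p$.

Define
$$\Theta(u)=\sum_i\Big(\min_{\partial B_i}u-u(x_i)\Big)_+.$$
If $u(x_i)\le t<\min_{\partial B_i}u$, then $\{u\le t\}$ has a component inside $B_i$. Thus $\chi\ge\Theta$. Moreover, $\Theta$ is $Cp$-Lipschitz on $E_p$, so Gaussian concentration gives $\Theta(G)=\mathbb E\Theta(G)+O_{\mathbb P}(\sqrt p)$. It remains to show that $\mathbb E\Theta(G)\ge cp$.

Write $G=G_i-\zeta_iv_i$, with $G_i$ orthogonal to $v_i$. The centered Gaussian variable $\zeta_i$ is independent of $G_i$ and has variance at least $c$. By Jensen's inequality, $\mathbb E\sup_{B_i}|G_i|\le\mathbb E\sup_{B_i}|G|$. These expectations sum to at most $Cp$, so at least half of them are bounded by a constant $C'$.

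For such an index, the event $\{\sup_{B_i}|G_i|\le2C',\ \zeta_i\ge8C'+2\}$ has probability at least $c$. On it, the $i$th term of $\Theta(G)$ is at least $\zeta_i/2-4C'\ge1$. Summing proves the claim. ∎

We can now prove Theorem 8. Write $f=f_0+r_nu$, and note that $\mu=\tau r_n/p$. After subtracting a constant and dividing by $r_n^2$, the criterion becomes
$$J_n(u)=\|Z/r_n-u\|_n^2+\frac{\tau}{pr_n}\chi(f_0+r_nu).$$
Let $J(u)=\|G-u\|^2+\tau\chi(u)/p$. The hypothesis on $p$ says that $kr_n\to\infty$. By (4) and Lemma 11,
$$\delta_n=\sup_{\|u\|\le3}|J_n(u)-J(u)|=o_{\mathbb P}(1).$$
Since $pr_n\to\infty$, comparison with $u=0$ shows that the minimizers of both criteria have norm at most $3$, with probability tending to one. Thus $\hat u=(\hat f_\mu-f_0)/r_n$ satisfies $J(\hat u)\le\min J+2\delta_n$.

By homogeneity of $\chi$, for $t\ge0$,
$$J(t\hat u)=\|G\|^2-2bt+t^2\|\hat u\|^2,\qquad b=\langle G,\hat u\rangle-\frac{\tau}{2p}\chi(\hat u).$$
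Comparing $t=1$ with $t=1\pm s$, for $0<s<1$, gives $\big|b-\|\hat u\|^2\big|\le\delta_n/s+9s/2$. Hence $b=\|\hat u\|^2+o_{\mathbb P}(1)$, and
$$\|\hat u\|^2=\|G\|^2-\min J+o_{\mathbb P}(1).$$
The quantity $\sqrt{\min J}$ is an infimum of $1$-Lipschitz functions of $G$, and it is at most $\|G\|$. Its variance is therefore at most $1/p$, so $\min J=\Gamma_p(\tau)+o_{\mathbb P}(1)$. This proves the formula for the error.

By Lemma 12, with probability tending to one, every $u\in E_p$ satisfies $\|u-G\|\ge c$ or $\chi(u)\ge cp$. Hence $\liminf\Gamma_p(\tau)\ge c\min(1,\tau)$. Finally, $\mu=o(r_n^2)$, so Theorem 6 gives $\|\hat u\|^2\ge c$ with probability tending to one, with $c$ independent of $\tau$. Hence $\limsup\Gamma_p(\tau)\le1-c$. ∎
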